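\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\wt}{\widetilde w}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Non-backtracking eigenvalues detached from the bulk: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Coste and Zhu on the non-backtracking spectrum of the two-block stochastic block model with mean degree $\omega(\log n)$. For a suitable linearization $T$ of the Ihara--Bass determinant, each of $T$, $T^{-1}$ and $T+T^{-1}$ is close to a symmetric matrix with known spectrum. The first gives the outliers, the second the eigenvalues inside the bulk, and the third the bulk and its limiting distribution. The error terms for the isolated eigenvalues are also improved.
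\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a graph on $n$ vertices, with adjacency matrix $A$ and diagonal degree matrix $D$. Its non-backtracking operator is the matrix, indexed by oriented edges, with entries
\[
B_{(i,j),(k,\ell)}=\mathbf 1_{j=k}\mathbf 1_{i\neq \ell}.
\]
This operator comes from the theory of zeta functions of graphs \cite{Has,Bass,KS}, where one proves the Ihara--Bass formula
\begin{equation}\label{eq:IB}
\det(\lambda I-B)=(\lambda^2-1)^{|E|-n}\det(\lambda^2I-\lambda A+D-I).
\end{equation}
The first factor gives the \emph{trivial} eigenvalues $\pm1$. The $2n$ roots of the second are the \emph{non-trivial} eigenvalues, and we label them so that $|\lambda_1|\geqslant\dots\geqslant|\lambda_{2n}|$.

In a stochastic block model (SBM), the largest eigenvalues of $B$ reveal the communities \cite{Krz,BLM}. Dall'Amico, Couillet and Tremblay \cite{DCT1} noticed that the communities also produce an isolated real eigenvalue \emph{inside} the circle around which the bulk of the spectrum gathers. Coste and Zhu \cite{CZ} confirmed this for mean degree $\omega(\log n)$, and described the rest of the spectrum too, building on the work of Wang and Wood \cite{WW} on Erd\H{o}s--R\'enyi graphs. In this note we derive their theorem from one matrix identity and the elementary perturbation theory of symmetric matrices.

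\subsection*{Notations}
Eigenvalues are counted with algebraic multiplicity, and $\|\cdot\|$ is the spectral norm. We write $X\oplus Y$ for the block-diagonal matrix with blocks $X$ and $Y$. The bounds implicit in $O(\cdot)$ and $o(\cdot)$ are deterministic, hold for large $n$, and are uniform in the indices $i,j,k$. Finally, $a_n=\omega(b_n)$ means $a_n/b_n\to\infty$.

\subsection{Setting: the two-block SBM}

Let $n$ be even and split the vertices into two blocks of size $n/2$. In the graph $G(n,p,q)$, pairs of distinct vertices are joined independently, with probability $p$ within a block and $q$ across blocks. As in \cite{CZ}, we assume that for some constants $C_1,C_2\in(0,1)$,
\begin{equation}\label{A}\tag{A}
np,\ nq=\omega(\log n),\qquad p,q\to0,\qquad C_1\leqslant\frac{|p-q|}{p+q}\leqslant C_2.
\end{equation}
The graphs for different $n$ are defined on a common probability space. Put
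\[
\alpha=\frac{n(p+q)}2-p,\qquad \beta=\frac{n(p-q)}2-p,\qquad \varepsilon=\sqrt{\frac{\log n}{\alpha}}.
\]
Every vertex has expected degree $\alpha$, and $\alpha^{-1/2}\leqslant\varepsilon=o(1)$. The number $\beta$ may have either sign. Since $\beta/\alpha=(p-q)/(p+q)+O(1/n)$, there is a constant $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
c_0\leqslant|\beta|/\alpha\leqslant1-c_0.
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume \eqref{A}. With probability $1-O(n^{-2})$, the non-trivial eigenvalues of the non-backtracking operator of $G(n,p,q)$ satisfy the following.
\begin{enumerate}[\upshape(i)]
\item The two outliers are real, with
\[
\lambda_1=\alpha+O(\sqrt\alpha),\qquad\lambda_2=\beta+O(\sqrt\alpha).
\]
\item The two insiders are real, with
\[
\lambda_{2n-1}=\frac\alpha\beta+O(\varepsilon),\qquad\lambda_{2n}=1.
\]
In particular the trivial eigenvalues $\pm1$, each repeated $|E|-n$ times, have the least modulus in the spectrum of $B$.
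\item For $3\leqslant k\leqslant2n-2$, we have $|\lambda_k|=\sqrt{\alpha-1}+o(\sqrt\alpha)$.
\end{enumerate}
Moreover, almost surely, the measure $\frac1{2n}\sum_{k=1}^{2n}\delta_{\RE\lambda_k/\sqrt\alpha}$ converges weakly to the semicircle law on $[-1,1]$.
\end{theorem}

This contains \cite[Theorem 1.1]{CZ}, where the errors in (i) and (ii) are $O(\alpha^{3/4})$ and $o(1)$. There as here, the limiting distribution is that of the $2n$ non-trivial eigenvalues.

The proof in \cite{CZ} follows \cite{WW} in replacing $D$ by its mean in a companion matrix for \eqref{eq:IB}, and computes the spectrum of the resulting matrix. Le and Levina \cite{LL} use the same derandomization to count outliers. To return to the true spectrum, Coste and Zhu need two separate tools. Individual eigenvalues are located by a new Bauer--Fike theorem for quadratic eigenvalue problems, together with an a priori bound on the spectrum of $B$ from \cite{KS,AFH}. The limiting distribution comes from the Tao--Vu replacement principle \cite{TV} and a least singular value estimate from \cite{WW}.

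We use neither the derandomized matrix nor these tools. We choose a matrix $T$ with eigenvalues $\lambda_k/\sqrt\alpha$ for which, in spectral norm,
\[
T=(W\oplus0)+O(1),\qquad T^{-1}=(0\oplus\Wt)+O(1),\qquad T+T^{-1}=(W\oplus\Wt)+O(\varepsilon).
\]
Here $W$ and $\Wt$ are rescalings of the adjacency matrix and of a normalized adjacency matrix. Both are symmetric, with two outliers of order $\sqrt\alpha$, so the first two relations give (i) and (ii). The main point is that the two $O(1)$ terms almost cancel in the sum. The bulk therefore becomes a small perturbation of a real spectrum, and its distribution can be read from an ordinary Stieltjes transform.

The probabilistic inputs are the same three facts about $A$ as in \cite{CZ}: the norm of $A-\mathbb EA$, the semicircle law, and the concentration of the degrees.

\subsection{Insiders and community detection}

The matrix $\lambda^2I-\lambda A+D-I$ in \eqref{eq:IB} is the Bethe Hessian, proposed for spectral clustering in \cite{SKZ}. The insider $\lambda_{2n-1}$ is the value of $\lambda$ recommended in \cite{DCT1}. For bounded mean degree, the negative eigenvalues of the Bethe Hessian have been counted by Stephan and Zhu \cite{SZ} and by Dong and McKenzie \cite{DM}. Our argument does not reach that regime, since it needs all degrees to be large.

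A link between insiders and regularized normalized adjacency matrices appears in \cite{DCT2}. Our formula for $T^{-1}$ gives a deterministic statement of this kind; see Remark \ref{rmk:irregular}.

\subsection*{Organization of the paper}
Section \ref{sec:pert} contains the linear algebra. Section \ref{sec:SBM} records the three facts about the SBM. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}.

\section{Reduction to symmetric matrices}\label{sec:pert}

\subsection{The non-backtracking spectrum}

In this subsection $G$ is any graph whose degrees are at least $2$, and $\alpha$ is any positive number. Define the symmetric matrices
\[
W=\frac A{\sqrt\alpha},\qquad S=\Big(\frac{D-I}\alpha\Big)^{1/2},\qquad\Wt=S^{-1}WS^{-1}.
\]

\begin{lemma}\label{lem:T}
The matrix $T$ below is invertible, and
\begin{equation}\label{eq:T}
T:=\begin{bmatrix}W&-S\\S&0\end{bmatrix},\qquad
T^{-1}=\begin{bmatrix}0&S^{-1}\\-S^{-1}&\Wt\end{bmatrix},\qquad
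T+T^{-1}=\begin{bmatrix}W&S^{-1}-S\\S-S^{-1}&\Wt\end{bmatrix}.
\end{equation}
With $z_k=\lambda_k/\sqrt\alpha$ for $1\leqslant k\leqslant2n$, these matrices have eigenvalues $z_k$, $z_k^{-1}$ and $z_k+z_k^{-1}$ respectively.
\end{lemma}

\begin{proof}
The product of the first two block matrices is the identity, and their sum is the third. For $z\ne0$, a Schur complement gives
\[
\det(zI-T)=\det(z^2I-zW+S^2)=\alpha^{-n}\det(\lambda^2I-\lambda A+D-I),\qquad\text{where }\lambda=\sqrt\alpha\,z.
\]
So $T$ has eigenvalues $z_k$. Putting $T$ in triangular form gives the other two spectra.
\end{proof}

In each matrix of \eqref{eq:T}, the block-diagonal part is symmetric. The off-diagonal parts have norms $\|S\|$, $\|S^{-1}\|$ and $\|S-S^{-1}\|$ respectively.

\begin{remark}[Origin of the ingredients]
Linearizing a quadratic matrix polynomial with the square root of its constant term is standard in the theory of damped oscillations \cite{Ves}. The idea of finding the insiders by inverting a linearization is due to Coste and Zhu \cite{CZ}. The map $z\mapsto z+z^{-1}$ is the classical correspondence between the rescaled spectra of $B$ and $A$ for regular graphs. Our contribution is to apply this map to the matrix $T$ of a graph that is only nearly regular, so that every comparison is with a symmetric matrix.
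\end{remark}

\subsection{The Bauer--Fike theorem for symmetric matrices}

We only need the simplest case of the classical theorem \cite{BF}, along with the resolvent bound that comes with its proof.

\begin{lemma}\label{lem:BF}
Let $X$ be a real symmetric matrix with eigenvalues $x_1,\dots,x_m$, and let $Y$ be a real matrix with $\|Y-X\|\leqslant\eta$.
\begin{enumerate}[\upshape(a)]
\item The $m$ closed discs of radius $\eta$ centered at the $x_j$ cover the spectrum of $Y$. A disc that meets none of the other $m-1$ contains exactly one eigenvalue of $Y$, and this eigenvalue is real.
\item If $\IM\zeta>2\eta$, then $\|(Y-\zeta I)^{-1}-(X-\zeta I)^{-1}\|\leqslant2\eta/(\IM\zeta)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $\zeta\in\mathbb C$ and every unit vector $v\in\mathbb C^m$,
\begin{equation}\label{eq:lower}
\|(Y-\zeta I)v\|\geqslant\min_j|x_j-\zeta|-\eta.
\end{equation}
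Hence the discs cover the spectrum of $Y$, and likewise that of $X+s(Y-X)$ for $0\leqslant s\leqslant1$. The eigenvalues move continuously with $s$, so an isolated disc contains exactly one of them for every $s$. That eigenvalue is real, as its conjugate is an eigenvalue in the same disc. This proves (a).

In (b), the difference equals $(Y-\zeta I)^{-1}(X-Y)(X-\zeta I)^{-1}$. By \eqref{eq:lower}, the three factors have norms at most $2/\IM\zeta$, $\eta$ and $1/\IM\zeta$.
\end{proof}

\section{The stochastic block model above the logarithmic scale}\label{sec:SBM}

From now on $G=G(n,p,q)$ satisfies \eqref{A}, and $p_{ij}=\mathbb EA_{ij}$. For $n\geqslant6$ we have $p_{ij}\leqslant3\alpha/n$.

\subsection{Extreme eigenvalues of the adjacency matrix}

We use the following bound of Benaych-Georges, Bordenave and Knowles \cite[Theorem 3.2 and (2.4)]{BBK}. \emph{For a random graph with independent edges, set $d=\max_i\sum_jp_{ij}$, $\kappa=n\max_{i,j}p_{ij}/d$ and $h=\min(\sqrt d,\,n^{1/13}\kappa^{-1/12})$. If $h\geqslant2$, then for all $t\geqslant0$,
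\[
\mathbb P\Big(\frac{\|A-\mathbb EA\|}{\sqrt d}\geqslant2+C\frac{\sqrt{\log n}}h+t\Big)\leqslant2e^{-ch^2t^2},
\]
where $C,c>0$ are universal constants.}

Here $d=\alpha$ and $\kappa\leqslant3$, so $\sqrt{\log n}/h\to0$. The choice $t=h^{-1}\sqrt{(2/c)\log n}$ shows that $\|W-\mathbb EW\|\leqslant2+o(1)$ with probability at least $1-2n^{-2}$.

The matrix $\mathbb EA+pI$ has rank two, with non-zero eigenvalues $n(p\pm q)/2$. Thus $\mathbb EA$ has eigenvalues $\alpha,\beta,-p,\dots,-p$. On the event above, Weyl's inequality lets us label the eigenvalues of $W$ so that
\begin{equation}\label{eq:W}
w_1=\sqrt\alpha+O(1),\qquad w_2=\frac\beta{\sqrt\alpha}+O(1),\qquad|w_j|\leqslant2+o(1)\quad(j\geqslant3).
\end{equation}

\subsection{The semicircle law}\label{sec:sc}

We use Wigner's theorem in the following form, a special case of \cite[Theorem 4.2]{Zhu}. \emph{Let $M$ be an $n\times n$ real symmetric matrix whose entries on and above the diagonal are independent and centered. Suppose that $|M_{ij}|=o(\sqrt n)$, $\mathbb EM_{ij}^2=O(1)$ and $\frac1n\sum_j\mathbb EM_{ij}^2=1+o(1)$. Then, almost surely, the empirical spectral distribution of $M/\sqrt n$ converges weakly to the semicircle law $\sigma$ on $[-2,2]$.}

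Take $M=\sqrt{n/\alpha}\,(A-\mathbb EA)$. Then $|M_{ij}|\leqslant\sqrt{n/\alpha}$ and $\mathbb EM_{ij}^2\leqslant3$. Also $\frac1n\sum_j\mathbb EM_{ij}^2=\frac1\alpha\sum_jp_{ij}(1-p_{ij})\to1$, because $p,q\to0$. Now $W-M/\sqrt n$ is the sum of a matrix of rank two and $-(p/\sqrt\alpha)I$. By interlacing, the empirical spectral distribution of $W$ also converges to $\sigma$ almost surely.

\subsection{The degrees and the normalized adjacency matrix}

Each degree $d_i$ is a sum of independent Bernoulli variables and has mean $\alpha$. For large $n$, Chernoff's bound gives
\[
\mathbb P(|d_i-\alpha|\geqslant3\varepsilon\alpha)\leqslant2e^{-(3\varepsilon)^2\alpha/3}=2n^{-3}.
\]
So with probability at least $1-2n^{-2}$, all degrees are $(1+O(\varepsilon))\alpha\geqslant2$, and
\begin{equation}\label{eq:S}
\|S-I\|=O(\varepsilon),\qquad\|S^{-1}-I\|=O(\varepsilon).
\end{equation}

Recall Ostrowski's consequence of the min-max principle \cite[Theorem 4.5.9]{HJ}. \emph{For real matrices $X$ symmetric and $R$ invertible, the $j$-th largest eigenvalue of $RXR^{\top}$ equals that of $X$ times a factor lying between the extreme eigenvalues of $RR^{\top}$.} With $R=S^{-1}$ and \eqref{eq:S}, this shows that the eigenvalues of $\Wt$ are
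\begin{equation}\label{eq:Wt}
\wt_j=(1+O(\varepsilon))\,w_j,\qquad1\leqslant j\leqslant n.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\Omega_n$ be the event on which all degrees are at least $2$ and \eqref{eq:W}--\eqref{eq:Wt} hold. For large $n$ it has probability at least $1-4n^{-2}$. We work on $\Omega_n$, with $n$ so large that $\|S\|,\|S^{-1}\|\leqslant2$ and $|w_j|,|\wt_j|\leqslant3$ for $j\geqslant3$. We apply Lemma \ref{lem:BF} to each matrix in \eqref{eq:T}, taking for $X$ its block-diagonal part.

\subsection{Location of the insiders}

Take $Y=T^{-1}$, $X=0\oplus\Wt$ and $\eta=2$. By \eqref{eq:W} and \eqref{eq:Wt},
\[
\wt_1=\sqrt\alpha\,\big(1+O(\varepsilon)\big),\qquad\wt_2=\sqrt\alpha\,\big(\beta/\alpha+O(\varepsilon)\big).
\]
By \eqref{eq:gap}, these points are at distance of order $\sqrt\alpha$ from each other and from $[-3,3]$, which contains the other eigenvalues of $X$. Their two discs are therefore isolated. The eigenvalues of $Y$ are the numbers $\sqrt\alpha/\lambda_k$. By Lemma \ref{lem:BF}(a), two of them are real and equal to $\wt_1+O(1)$ and $\wt_2+O(1)$, while the others have modulus at most $5$. Dividing by $\sqrt\alpha$ and sorting by modulus with \eqref{eq:gap}, we get
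\[
\frac1{\lambda_{2n}}=1+O(\varepsilon),\qquad\frac1{\lambda_{2n-1}}=\frac\beta\alpha+O(\varepsilon),\qquad|\lambda_k|\geqslant\frac{\sqrt\alpha}5\quad(k\leqslant2n-2).
\]
Since $|\beta|/\alpha\geqslant c_0$, it follows that $\lambda_{2n-1}=\alpha/\beta+O(\varepsilon)$.

The rows of $D-A$ sum to zero, so $1$ is a root of $\det(\lambda^2I-\lambda A+D-I)$. All the $\lambda_k$ with $k<2n$ have modulus greater than $1$, so $\lambda_{2n}=1$. The claim on the trivial eigenvalues now follows from \eqref{eq:IB}, and (ii) is proved.

\subsection{Location of the outliers}

Take $Y=T$, $X=W\oplus0$ and $\eta=2$. As before, the discs around $w_1$ and $w_2$ are isolated. Two of the numbers $\lambda_k/\sqrt\alpha$ are thus real and equal to $w_1+O(1)$ and $w_2+O(1)$, while the others have modulus at most $5$. By \eqref{eq:W} and \eqref{eq:gap},
\[
\lambda_1=\alpha+O(\sqrt\alpha),\qquad\lambda_2=\beta+O(\sqrt\alpha),\qquad|\lambda_k|\leqslant5\sqrt\alpha\quad(k\geqslant3).
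\]
This proves (i).

\subsection{The bulk and its limiting distribution}

Take $Y=T+T^{-1}$, $X=W\oplus\Wt$ and $\eta=\|S-S^{-1}\|$, so that $\eta=O(\varepsilon)$ by \eqref{eq:S}. By Lemma \ref{lem:BF}(a), every eigenvalue $y_k=z_k+z_k^{-1}$ of $Y$ lies within $\eta$ of some $w_j$ or $\wt_j$.

Let $3\leqslant k\leqslant2n-2$. The last two subsections give $1/5\leqslant|z_k|\leqslant5$. Hence $|y_k|\leqslant10$, which rules out $j=1,2$. By \eqref{eq:W} and \eqref{eq:Wt}, the distance from $y_k$ to $[-2,2]$ is then $o(1)$. Write $y_k=2\cos\theta_k+o(1)$ with $\theta_k$ real. Then
\[
(|z_k|-1)^2\leqslant|z_k-e^{\ic\theta_k}|\,|z_k-e^{-\ic\theta_k}|=|z_k|\,|y_k-2\cos\theta_k|=o(1).
\]
So $|\lambda_k|=(1+o(1))\sqrt\alpha$, which is (iii). It also follows that
\begin{equation}\label{eq:real}
y_k=z_k+\frac{\overline{z_k}}{|z_k|^2}=2\RE z_k+o(1),\qquad3\leqslant k\leqslant2n-2.
\end{equation}

It remains to find the limiting distribution. Almost surely, $\Omega_n$ holds for all large $n$ by the Borel--Cantelli lemma, and the empirical spectral distribution of $W$ tends to $\sigma$ by Subsection \ref{sec:sc}. Fix such an outcome. By \eqref{eq:Wt}, the empirical spectral distribution of $\Wt$ also tends to $\sigma$, and hence so does that of $X$.

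Fix $\zeta$ with $\IM\zeta>0$. Since $|\IM y_k|\leqslant\eta$ for every $k$, for large $n$ all the points $y_k$ and $2\RE z_k$ are at distance at least $\frac12\IM\zeta$ from $\zeta$. In particular, the four indices missing from \eqref{eq:real} contribute $O(1/n)$ to the two averages below. Using \eqref{eq:real} and then Lemma \ref{lem:BF}(b), we obtain
\begin{align*}
\frac1{2n}\sum_{k=1}^{2n}\frac1{2\RE z_k-\zeta}
&=\frac1{2n}\sum_{k=1}^{2n}\frac1{y_k-\zeta}+o(1)
=\frac1{2n}\tr(Y-\zeta I)^{-1}+o(1)\\
&=\frac1{2n}\tr(X-\zeta I)^{-1}+o(1)\ \longrightarrow\ \int\frac{\sigma(\mathrm dx)}{x-\zeta}.
\end{align*}
By the continuity theorem for Stieltjes transforms, the empirical distribution of the numbers $2\RE z_k=2\RE\lambda_k/\sqrt\alpha$ converges weakly to $\sigma$. Dividing these numbers by $2$ gives the semicircle law on $[-1,1]$, and Theorem \ref{thm:main} is proved. \qed

\begin{remark}[Irregular graphs]\label{rmk:irregular}
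The existence of insiders does not require nearly equal degrees. Let $G$ be any graph with minimal degree $d_{\min}\geqslant2$, and put $\eta=(d_{\min}-1)^{-1/2}$. Let $\mu$ be a simple eigenvalue of $(D-I)^{-1/2}A(D-I)^{-1/2}$, at distance more than $2\eta$ from $0$ and from the other eigenvalues. Then exactly one non-trivial eigenvalue $\lambda$ of $B$ satisfies $|\lambda^{-1}-\mu|\leqslant\eta$, and it is real. This is Lemma \ref{lem:BF}(a) applied to $T^{-1}$ with $\alpha=1$.
\end{remark}

\end{document}
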